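# A Nine-State Observer for Bias-Free Inertial Navigation with Almost Global Stability under Position and Heading Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of position, velocity and attitude from a bias-free inertial measurement unit and aiding outputs that are linear, with bounded coefficients, in the body-frame position, the body-frame velocity and the attitude matrix. For these outputs, almost global asymptotic stability is known for a cascade that has 138 states in general and requires uniform observability of a 15-dimensional embedding. We obtain almost global asymptotic stability with an explicit smooth observer that has nine states and no Riccati equation. Our hypothesis is strictly weaker: persistent excitation of five directions associated with position and heading. The observer has one scalar gain. A constant gain, small enough for the given excitation bounds, yields exponential convergence from almost every initial condition. A fixed decreasing function of time needs no knowledge of these bounds and yields stretched-exponential convergence. For periodic motions and sensing, the hypothesis is necessary for convergence with a linear noise gain. When measurement outages are allowed, no time-invariant observer with bounded state and locally Lipschitz read-out has fewer than nine states.

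## I. Introduction

An inertial navigation system integrates the signals of an Inertial Measurement Unit (IMU) and corrects the resulting drift with aiding sensors. Many of these sensors give only partial information. A camera gives a direction without a range, a Pitot tube gives one velocity component, and GPS may be intermittent. It is therefore useful to have one observer that accepts any such combination and converges from poor initial estimates.

Invariant Kalman filters have local guarantees [2]. Observers without auxiliary navigation states reach larger domains for particular sensors. Examples are the globally stable hybrid designs for landmark positions in [3] and the semi-global design for position measurements in [4]. Almost global stability has been obtained with auxiliary states for GPS [5], and with a Riccati equation for bearings [6]. Liu and Shen [7] obtain global exponential convergence from a Kalman-like filter followed by a global optimization, under a rank condition on a linear embedding. Even for attitude alone, the recent results on scalar measurements that avoid an embedding are local [8], or almost global only for special sensor arrangements [9].

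The closest work is that of Benahmed, Hamel and Berkane [1], which covers vectors, landmarks, bearings, Doppler and Pitot sensors, GPS and scalar attitude measurements. Their Theorem 1 proves almost global asymptotic stability of a Kalman filter on $\mathbb R^{15}$ followed by a complementary filter on $\mathrm{SO}(3)$. Including the Riccati matrix, this observer has $15+120+3=138$ states in general. It requires the embedded system to be uniformly observable, which fails for some motions that are easy to estimate.

This paper proves the same stability property, for the same outputs, with nine states and under a strictly weaker hypothesis. To our knowledge, no earlier nine-state observer has an almost global guarantee for this class of outputs. The cost is a low gain, and hence a slow guaranteed rate.

The design has a fast position loop, a slower velocity and tilt loop, and a still slower heading loop. Several ingredients have precedents. The reduced tilt dynamics and their Lyapunov function come from velocity-aided attitude estimation [10], [11]. Constant gains that depend only on excitation bounds were studied for linear systems in [12]. A one-directional search driven by the output error appears in [13], and our analysis uses the auxiliary filter of [14]. The new step is to balance such a search against a gradient term, so that the true heading is stable and no spurious attractor remains, and to prove this for the coupled time-varying system.

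## II. Notation

The Euclidean and Frobenius norms are written $|\cdot|$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. We write $[x]_\times y=x\times y$, and $\Pi_x=I-xx^\top$ for $x\in\mathbb S^2$. The operator $\mathrm{vec}$ stacks columns. For $\upsilon\in\mathbb R^2$ and an angle $\psi$, set
$$J=[e_3]_\times,\quad \Pi=\Pi_{e_3},\quad N(\upsilon)=\upsilon_1\Pi+\upsilon_2J,\quad u(\psi)=(\cos\psi-1,\ \sin\psi).$$
Then $e^{\psi J}=I+N(u(\psi))$, $N(\upsilon)e_3=0$ and $|N(\upsilon)x|=|\upsilon||\Pi x|$. Differential equations and inequalities hold almost everywhere.

## III. Problem Formulation

The position, velocity and attitude of the vehicle satisfy
$$\dot p=v,\qquad \dot v=ge_3+Ra,\qquad \dot R=R[\omega]_\times, \tag{1}$$
where $g>0$ and the IMU signals $\omega,a$ are measurable and locally bounded. With $p^B=R^\top p$ and $v^B=R^\top v$, the aiding output is
$$y=C_p(t)p^B+C_v(t)v^B+C_R(t)\,\mathrm{vec}(R^\top). \tag{2}$$
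The matrix $C=[C_p\ C_v\ C_R]$ is known and measurable, and $|C(t)|\le\bar c$. As in [1], it may be built from raw measurements and is treated as a given signal.

All sensors in [1, Table I] have the form (2). For example, a landmark at $p_\ell$ gives $y=R^\top p_\ell-p^B$, and a bearing $m$ to it gives $0=\Pi_m(R^\top p_\ell-p^B)$. For a GPS position $m$, the quantity $R^\top m-p^B$ equals the known lever arm.

The embedding of [1] replaces $R^\top$ by an unconstrained matrix $Z$. Its homogeneous part is
$$\dot p^B=-\omega\times p^B+v^B,\qquad \dot v^B=-\omega\times v^B+gZe_3,\qquad \dot Z=-[\omega]_\times Z. \tag{3}$$
It is *uniformly observable* if there are $\delta,\mu>0$ such that every solution $x^B=(p^B,v^B,\mathrm{vec}\,Z)$ satisfies $\int_t^{t+\delta}|Cx^B|^2\ge\mu|x^B(t)|^2$ for all $t\ge 0$.

For an estimate $(\hat p^B,\hat v^B,\hat R)\in\mathbb R^6\times\mathrm{SO}(3)$, define
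$$\tilde p=R(\hat p^B-p^B),\quad \tilde v=R(\hat v^B-v^B),\quad \tilde R=R\hat R^\top,\quad \mathcal E=|\tilde p|+|\tilde v|+|\tilde R-I|. \tag{4}$$
These errors have the same norms as those of [1]. The objective is to make $\mathcal E=0$ stable, and attractive from almost every initial condition.

## IV. Main Results

### A. Proposed Observer on $\mathbb R^6\times\mathrm{SO}(3)$

Define
$$\begin{aligned}
r&=C_p\hat p^B+C_v\hat v^B+C_R\,\mathrm{vec}(\hat R^\top)-y, &\sigma&=C_p^\top r,\\
d&=C_R\,\mathrm{vec}(\hat R^\top J), &\kappa&=\varepsilon^3|r|^2-\varepsilon^4d^\top r,
\end{aligned} \tag{5}$$
and let $\hat\gamma=\hat R^\top e_3$. The observer is
$$\begin{aligned}
\dot{\hat p}^B&=-\omega\times\hat p^B+\hat v^B-\sigma,\\
\dot{\hat v}^B&=-\omega\times\hat v^B+a+g\hat\gamma-2\varepsilon\sigma,\\
\dot{\hat R}&=\hat R\Big[\omega+\frac{\varepsilon^2}{g}\,\hat\gamma\times\sigma-\kappa\hat\gamma\Big]_\times .
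\end{aligned} \tag{6}$$
The gain $\varepsilon(t)>0$ is any $C^1$ function, possibly constant, with
$$-\varepsilon^7\le\dot\varepsilon\le0. \tag{7}$$
Our hypothesis concerns the five-column matrix
$$G(t)=\big[\,C_pR^\top\quad C_R\,\mathrm{vec}(R^\top\Pi)\quad C_R\,\mathrm{vec}(R^\top J)\,\big]. \tag{8}$$

**Definition 1 (Position and heading excitation).** Position and heading are *excited* if there are $\delta,\mu>0$ such that
$$\int_t^{t+\delta}G(\tau)^\top G(\tau)\,d\tau\ge\mu I_5\qquad\text{for all }t\ge0. \tag{9}$$

This condition involves neither $C_v$ nor the action of $C_R$ on the gravity direction.

**Theorem 1.** *Suppose that $|C|\le\bar c$ and that (9) holds. There are $\varepsilon_*,\lambda_*>0$, depending only on $(\bar c,\delta,\mu,g)$, such that the following holds for every gain satisfying (7) and $\lim_{t\to\infty}\varepsilon(t)<\varepsilon_*$.*

*(a) The zero error of (6) is almost globally asymptotically stable. More precisely, it is locally asymptotically stable, and for each initial time $t_0$, every initial error outside a set of Hausdorff dimension at most eight gives*
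$$\mathcal E(t)=O\Big(\exp\Big(-\lambda_*\int_{t_0}^t\varepsilon^4\Big)\Big). \tag{10}$$
*The implied constant depends on the solution.*

*(b) If $\varepsilon$ is constant, the zero error is uniformly locally exponentially stable. There are also $L,n_0>0$, depending only on $(\bar c,\delta,\mu,g,\varepsilon)$, such that, when $y$ is replaced by $y+n$,*
$$\mathcal E(t_0)\le n_0,\quad \|n\|_\infty\le n_0\quad\Longrightarrow\quad\limsup_{t\to\infty}\mathcal E(t)\le L\|n\|_\infty. \tag{11}$$

**Proof:** See Appendix A. ∎

**Corollary 1.** *With $\varepsilon(t)=(1+6t)^{-1/6}$, the observer (6) is almost globally asymptotically stable whenever $C$ is bounded and (9) holds, whatever the values of $\bar c,\delta,\mu$. From almost every initial error, $\mathcal E(t)=O(\exp(-\lambda' t^{1/3}))$ for some $\lambda'>0$.*

**Proof:** This gain satisfies $\dot\varepsilon=-\varepsilon^7$ and tends to zero, and $\int_0^t\varepsilon^4=\frac12((1+6t)^{1/3}-1)$. ∎

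Like the observer of [1], this version needs no knowledge of the excitation bounds. It uses a clock, and its stability is not claimed to be uniform in $t_0$.

The mechanism behind Theorem 1 is as follows. A heading error is a bounded disturbance to the position loop, so it causes only an $O(\varepsilon^2)$ tilt error. The remaining problem is on a circle. There, the nonnegative term $\varepsilon^3|r|^2$ drives the heading past every local minimum of the output error at which that error is not zero. The gradient term $-\varepsilon^4d^\top r$ matters only for heading errors $\psi=\varepsilon\varphi$ with $\varphi$ of order one. On average these satisfy $\dot\varphi=\varepsilon^4q\,\varphi(\varphi-1)$ with $q>0$, so $\varphi=0$ attracts and $\varphi=1$ repels.

### B. Structure of the Excitation Condition

**Lemma 1.** *Uniform observability of (3) implies (9).*

**Proof:** Since $N(\upsilon)e_3=0$, the function $x^B=(R^\top b,\,0,\,\mathrm{vec}(R^\top N(\upsilon)))$ solves (3) for every constant $(b,\upsilon)\in\mathbb R^3\times\mathbb R^2$. It satisfies $Cx^B=G(b,\upsilon)$ and $|x^B|^2=|b|^2+2|\upsilon|^2$. ∎

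Section V shows that the converse fails. To see why (9) is needed, consider the *copies* of a motion, namely
$$\big(e^{-\psi J}(p+b),\ e^{-\psi J}v,\ e^{-\psi J}R\big),\qquad b,\psi\text{ constant}.$$
Each copy solves (1) with the same IMU signals. In the sense of (4), it stays at the constant distance $\ell=|b|+|e^{\psi J}-I|$ from the original. With the same $C$, its output is $y+G(b,u(\psi))$.

**Proposition 1.** *If $G$ is periodic and (9) fails, then one of the following holds.*

*(i) A copy with $\ell>0$ has exactly the output $y$. No estimator driven by $(\omega,a,C,y)$ converges for both motions from the same initialization.*

*(ii) There are copies with $\ell\to0$, $\ell>0$, whose outputs differ from $y$ by $O(\ell^2)$. No estimator that converges for the original motion satisfies $\limsup\mathcal E\le L\|n\|_\infty$ for these copies, with the same initialization and a common $L$.*

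**Proof:** The Gramian over one period is singular, so $G(b,\upsilon)=0$ almost everywhere for some $(b,\upsilon)\ne0$. If $\upsilon=0$ or $\upsilon_1\neq0$, a nonzero multiple of this vector has the form $(b',u(\psi))$, which gives (i). Otherwise, normalize $\upsilon=(0,1)$. The copy with parameters $(\psi b,\psi)$ changes the output by $G(0,u(\psi)-\psi\upsilon)=O(\psi^2)$. Regarding $y$ as a noisy output of that copy gives (ii). ∎

### C. Minimality of the Order

Consider four non-coplanar landmarks. A *schedule* makes them all visible on a periodic union of intervals of positive length, finitely many per period. At other times $C=0$ and $y=0$.

**Proposition 2.** *For every motion and every schedule, (3) is uniformly observable. Moreover:*

*(a) Fix a schedule with an outage. Suppose an observer has its state in a $k$-dimensional manifold, and its estimate is a time-invariant function of that state and of $(\omega,a,C,y)$, locally Lipschitz in the state. If every smooth periodic motion admits a precompact observer trajectory with $\mathcal E\to0$, then $k\ge9$.*

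*(b) Consider a time-invariant $C^1$ observer whose state is the estimate in $\mathbb R^6\times\mathrm{SO}(3)$, and for which every true motion is a solution. For a vehicle at rest, it cannot be locally exponentially stable under all schedules.*

**Proof:** See Appendix B. ∎

By (b), a constant gain must depend on the excitation bounds for every observer in this class. The word "almost" is also unavoidable for continuous time-invariant observers on this state space [15].

## V. Application: Navigation with GPS and One Landmark

Let $m(t)$ be a bounded GPS position measurement, and let $p_\ell$ be a known landmark.

**Lemma 2.** *With GPS and the landmark, (9) holds if and only if, for some $\delta>0$,*
$$\inf_{t\ge0}\int_t^{t+\delta}|\Pi(p_\ell-m(\tau))|^2d\tau>0. \tag{12}$$
*With GPS alone, it holds if and only if $\inf_{t\ge0}\min_b\int_t^{t+\delta}|\Pi(m(\tau)-b)|^2d\tau>0$ for some $\delta>0$.*

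**Proof:** Let $m_1,\dots,m_k$ be the points involved, that is, $(m,p_\ell)$ or $m$ alone. Let $\bar m$ be their mean over the index and over $[t,t+\delta]$. Then
$$\int_t^{t+\delta}|G(b,\upsilon)|^2=k\delta\,|N(\upsilon)\bar m-b|^2+|\upsilon|^2\Sigma(t),\qquad \Sigma(t)=\int_t^{t+\delta}\sum_j|\Pi(m_j-\bar m)|^2.$$
Since $\bar m$ is bounded, (9) is equivalent to $\inf_t\Sigma(t)>0$. With GPS alone, $\Sigma$ is the stated minimum. With the landmark, $\Sigma$ lies between one half of the integral in (12) and that integral. ∎

The sufficient condition in [1, Lemma 2] asks the horizontal relative position to span a plane persistently. Condition (12) only asks it to be persistently nonzero. In particular, it holds for a vehicle hovering with its antenna off the vertical through the landmark.

For such a vehicle, (3) is not observable. Take a horizontal unit vector $b\perp p_\ell-m$, and set $Z=R^\top e_1b^\top$, $p^B=Zm$ and $v^B=0$. This is a nonzero solution of (3) with zero output. A virtual output is suggested for this configuration in [1, Remark 1], without an observability analysis. Observer (6) does not need it.

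## VI. Conclusion

For bias-free inertial navigation with outputs of the form (2) and bounded coefficients, excitation of position and heading suffices for almost global stability with nine states. The guaranteed rate is of order $\varepsilon^4$, and a heading error slightly larger than $\varepsilon$ may be corrected by almost a full turn. We make no claim that (6) matches a Kalman filter in transient or noise performance, and we report no numerical study. Faster designs and IMU biases are left for future work.

## Appendix

### A. Proof of Theorem 1

Constants denoted by $K$, and those implied by $O(\cdot)$, depend only on $(\bar c,\delta,\mu,g)$. The value of $K$ may change between occurrences. Numbered constants are fixed.

**Step 1: Error dynamics and consequences of excitation.** Put
$$H_p=C_pR^\top,\quad H_v=C_vR^\top,\quad H_R(X)=C_R\,\mathrm{vec}(R^\top X),\quad \gamma=\tilde Re_3.$$
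Then $r=H_p\tilde p+H_v\tilde v+H_R(\tilde R-I)$ and $d=H_R(\tilde RJ)$. Equations (1) and (6) give
$$\begin{aligned}
\dot{\tilde p}&=\tilde v-H_p^\top r, &\dot{\tilde v}&=g(\gamma-e_3)-2\varepsilon H_p^\top r,\\
\dot{\tilde R}&=[\Omega]_\times\tilde R, &\Omega&=-\tfrac{\varepsilon^2}{g}\gamma\times H_p^\top r+\kappa\gamma .
\end{aligned} \tag{13}$$
The first two equations have linear growth and $\mathrm{SO}(3)$ is compact. Solutions therefore exist for all $t\ge0$, and the flow maps are locally bi-Lipschitz homeomorphisms. Such maps preserve Hausdorff dimension. We may thus discard an initial time interval and assume that $\varepsilon\le\varepsilon_*$. We decrease $\varepsilon_*$ finitely many times below.

By (7), $\varpi:=\dot\varepsilon/\varepsilon\in[-\varepsilon^6,0]$ and $\varepsilon(t)\ge(\varepsilon(0)^{-6}+6t)^{-1/6}$. In particular, $\int^\infty\varepsilon^5=\infty$.

Write $G=[H_p\ D]$ and $M=H_p^\top H_p$. Suppose that $\dot b=-H_p^\top\varrho$, where $\varrho=H_pb+D\upsilon$ and $\upsilon$ is constant. Then
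$$G(\tau)(b(t),\upsilon)=\varrho(\tau)-H_p(\tau)\big(b(\tau)-b(t)\big).$$
In $L^2(t,t+\delta)$, the last term has norm at most $\bar c^2\delta\|\varrho\|$. Hence (9) gives
$$\int_t^{t+\delta}|\varrho|^2\ge\mu_1\big(|b(t)|^2+|\upsilon|^2\big),\qquad \mu_1=\frac{\mu}{(1+\bar c^2\delta)^2}. \tag{14}$$

For $\upsilon=0$ we have $\frac d{dt}|b|^2=-2|\varrho|^2$. We recover the classical fact that $\dot b=-Mb$ is uniformly exponentially stable. Let $\Phi$ be its transition matrix. The norms defined by $|b|_t^2=\int_t^\infty|\Phi(\tau,t)b|^2d\tau$ are uniformly equivalent to $|b|$. For some $\lambda>0$, every absolutely continuous $b$ satisfies
$$\tfrac d{dt}|b|_t\le-\lambda|b|_t+K|\dot b+Mb|. \tag{15}$$

For the analysis only, define $\Xi(t)\in\mathbb R^{3\times2}$ by
$$\dot\Xi=-H_p^\top\Gamma,\qquad \Gamma=H_p\Xi+D,\qquad\Xi(0)=0.$$
By (15), $\Xi$ is bounded. By (14), $\int_t^{t+\delta}\Gamma^\top\Gamma\ge\mu_1I_2$. Let $\Xi_2,\Gamma_2,D_2$ be the second columns, and put $q=|\Gamma_2|^2$ and $\beta=|\Xi_2|^2/2$. Then
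$$D_2^\top\Gamma_2=q+\dot\beta. \tag{16}$$

Set $\lambda_*=\mu_1/(20\delta)$. For any fixed $K'$, small $\varepsilon_*$ and all $t\ge t_1$,
$$\int_{t_1}^t\varepsilon^4\Big(\frac q5\pm\dot\beta-K'\varepsilon\Big)\ge\lambda_*\int_{t_1}^t\varepsilon^4-K\varepsilon(t_1)^4. \tag{17}$$
Indeed, $\varepsilon$ changes by a factor $1+O(\varepsilon^6)$ on a window of length $\delta$, so $\int\varepsilon^4q\ge\frac{\mu_1}{2\delta}\int\varepsilon^4$ on each window. An incomplete last window costs $O(\varepsilon(t_1)^4)$. So does the term in $\dot\beta$, by integration by parts and monotonicity of $\varepsilon$.

**Step 2: The tilt ends up nearly correct or nearly inverted.** Let $(f,\nu,s)=\frac\varepsilon g(\tilde p,\tilde v,H_p^\top r)$. Then
$$\begin{gathered}
\dot f=\nu-s+\varpi f,\qquad \dot\nu=\varepsilon(\gamma-e_3-2s)+\varpi\nu,\qquad\dot\gamma=-\varepsilon\Pi_\gamma s,\\
s=Mf+H_p^\top H_v\nu+\tfrac\varepsilon gH_p^\top H_R(\tilde R-I).
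\end{gathered} \tag{18}$$
The variable $\bar\nu=\nu-2\varepsilon f$ satisfies $\dot{\bar\nu}=\varepsilon(\gamma-e_3-2\nu)+\varpi(\nu-4\varepsilon f)$. Together with (15), this gives
$$\tfrac d{dt}|\bar\nu|\le-2\varepsilon|\bar\nu|+2\varepsilon+K\varepsilon^2|f|,\qquad \tfrac d{dt}|f|_t\le-\tfrac\lambda2|f|_t+K(|\bar\nu|+1).$$
Thus $L_0=|\bar\nu|+\varepsilon^{3/2}|f|_t$ satisfies $\dot L_0\le-\varepsilon L_0+3\varepsilon$, and $\limsup|\bar\nu|\le3$. By the second inequality, every solution eventually satisfies $|f|+|\nu|\le K_0$, for a fixed $K_0\ge3$.

Let $\chi=(\nu,\gamma)$. Substituting $s=\nu-\dot f+\varpi f$ in (18) gives
$$\dot\chi=\varepsilon\big(F(\chi)+B(\chi)\dot f\big)+\varpi\big((\nu,0)-\varepsilon Bf\big),\qquad F=\begin{bmatrix}\gamma-e_3-2\nu\\-\Pi_\gamma\nu\end{bmatrix},\quad B=\begin{bmatrix}2I\\\Pi_\gamma\end{bmatrix}. \tag{19}$$
In terms of $z=2\nu-\gamma+e_3$, the field $F$ reads
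$$z'=-2z+\tfrac12\Pi_\gamma(z-e_3),\qquad\gamma'=-\tfrac12\Pi_\gamma(z-e_3). \tag{20}$$
For $V=\frac12|z|^2+1-e_3^\top\gamma$, we obtain
$$W:=-\nabla V\cdot F=2|z|^2-\tfrac12|\Pi_\gamma z|^2+\tfrac12|\Pi_\gamma e_3|^2.$$
So $W\ge0$, with equality only at the two points $\chi^\pm$ where $z=0$ and $\gamma=\pm e_3$. The values of $V$ there are $0$ and $2$.

Set $U=V-\varepsilon\nabla V\cdot Bf$, and use the slow time $\tau=\int\varepsilon\,dt$. The terms in $\dot f$ cancel in $\dot U$. Once $|f|+|\nu|\le K_0$, we have
$$|d\chi/d\tau|\le K,\qquad|U-V|\le K\varepsilon,\qquad dU/d\tau\le-W+K\varepsilon.$$

Fix a small $\rho_1>0$. By the first bound, there is $\theta\in(0,\frac14)$ such that $\int_\tau^{\tau+1}W\ge6\theta$ whenever $\chi(\tau)$ is at distance at least $\rho_1$ from both $\chi^\pm$. By compactness, $W$ has a positive lower bound where $V$ is at distance at least $\theta$ from $\{0,2\}$.

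For small $\varepsilon_*$, the function $U$ therefore decreases at a definite rate outside $(-2\theta,2\theta)\cup(2-2\theta,2+2\theta)$. Since $U\ge-\theta$, it eventually stays in the closure of one of these intervals. From then on, $\int_\tau^{\tau+1}W\le4\theta+K\varepsilon<6\theta$. By continuity, $\chi$ eventually stays within $\rho_1$ of one fixed point $\chi^\pm$.

Near $\chi^\pm$, use the coordinates $x=(z,e_1^\top\gamma,e_2^\top\gamma)\in\mathbb R^5$. We have shown that, for any fixed $\rho\in(0,\frac12]$ and small $\varepsilon_*$, every solution eventually remains in one of the sets
$$\mathcal N^\pm=\{\pm e_3^\top\gamma>0,\ |x|\le\rho,\ |f|\le K_0\}.$$

**Step 3: Differences of solutions in $\mathcal N^\pm$.** Express $F$ and $B$ in the coordinates $x$, and let $A^\pm=DF(0)$. By (20), $A^\pm$ consists of the scalar block $-2$ and two copies of, respectively,
$$\frac12\begin{bmatrix}-3&1\\-1&-1\end{bmatrix}\qquad\text{or}\qquad\frac12\begin{bmatrix}-3&-1\\-1&1\end{bmatrix}.$$
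Hence $x^\top A^+x\le-|x|^2/2$. The matrix $A^-$ is symmetric. It has the double eigenvalue $(\sqrt5-1)/2>0.6$, and its other three eigenvalues are negative.

Put $\xi=x-\varepsilon B(x)f$. The terms in $\dot f$ cancel again, leaving $\dot\xi=\varepsilon F(x)+\varepsilon^2Y$. Here $\varepsilon^2Y$ consists of $-\varepsilon(DB(x)\dot x)f$ and terms proportional to $\varpi$. By (18), $\dot x/\varepsilon$ is a bounded Lipschitz function of $(x,f,\varepsilon\tilde R)$, uniformly in $t$ and $\varepsilon$. The same is then true of $Y$.

Let $\Delta$ denote the difference between two solutions in the same set $\mathcal N^\pm$. With constants independent of $\rho$,
$$\begin{aligned}
\Delta x&=\Delta\xi+O(\varepsilon|\Delta\xi|+\varepsilon|\Delta f|),\\
\Delta\dot\xi&=\varepsilon A^\pm\Delta\xi+O\big(\varepsilon(\rho+\varepsilon)|\Delta\xi|+\varepsilon^2|\Delta f|+\varepsilon^3|\Delta\tilde R|\big),\\
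\tfrac d{dt}|\Delta f|_t&\le-\tfrac\lambda2|\Delta f|_t+K\big(|\Delta\xi|+\varepsilon|\Delta\tilde R|\big).
\end{aligned} \tag{21}$$
The quantity $\varepsilon r$ is also a bounded Lipschitz function of $(x,f,\varepsilon\tilde R)$. Moreover, $\Omega=-\varepsilon\gamma\times s+\kappa\gamma$ and $\kappa=\varepsilon|\varepsilon r|^2-\varepsilon^3d^\top(\varepsilon r)$. Since $[\Omega]_\times$ is skew-symmetric,
$$\tfrac d{dt}|\Delta\tilde R|\le\sqrt2\,|\Delta\Omega|\le K\varepsilon\big(|\Delta\xi|+|\Delta f|+\varepsilon|\Delta\tilde R|\big). \tag{22}$$

**Step 4: Few solutions remain inverted.** Take two solutions that remain in $\mathcal N^-$ for $t\ge t_1$. Let the subscripts $\mathrm u$ and $\mathrm s$ denote the orthogonal projections on the unstable and stable subspaces of $A^-$. Set
$$Q=|\Delta\xi_{\rm u}|-|\Delta\xi_{\rm s}|-\varepsilon^{3/2}|\Delta f|_t-\varepsilon|\Delta\tilde R|.$$
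By (21), (22) and $\dot\varepsilon\le0$,
$$\dot Q\ge0.6\,\varepsilon|\Delta\xi_{\rm u}|-K\varepsilon(\rho+\sqrt\varepsilon)\big(|\Delta\xi|+\varepsilon|\Delta\tilde R|\big)+\big(\tfrac\lambda2\varepsilon^{3/2}-K\varepsilon^2\big)|\Delta f|_t .$$
If $Q>0$, then $|\Delta\xi|+\varepsilon|\Delta\tilde R|\le2|\Delta\xi_{\rm u}|$. For small $\rho$ and $\varepsilon_*$, it follows that $\dot Q\ge\varepsilon Q/2$. This would make $Q$ unbounded, which is impossible in $\mathcal N^-$. Hence $Q(t_1)\le0$.

Over the cap around $-e_3$, parametrize $\tilde R$ smoothly by $\gamma$ and an angle $\psi$. Then $Q(t_1)\le0$ and the first line of (21) give
$$|\Delta x|\le K\big(|\Delta x_{\rm s}|+|\Delta f|+|\Delta\psi|\big).$$
The states at time $t_1$ of all such solutions thus form a Lipschitz graph over seven variables. This set has Hausdorff dimension at most seven.

**Step 5: An invariant cone in $\mathcal N^+$.** Write $\tilde R=T(\gamma)e^{\psi J}$, where $T(\gamma)$ is the shortest rotation taking $e_3$ to $\gamma$. We have $\tilde R^\top\dot{\tilde R}=[\tilde R^\top\Omega]_\times$ and $e_3^\top\tilde R^\top\Omega=\kappa$. At $\gamma=e_3$, the matrix $T^\top\dot T=[e_3\times\dot\gamma]_\times$ has no component along $J$. Therefore
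$$\dot\psi=\kappa+\varepsilon^2k(\gamma)^\top H_p^\top r \tag{23}$$
for a smooth vector function $k$ with $k(e_3)=0$.

Put $u=u(\psi)$, $\eta=\xi/\varepsilon$ and $\zeta=\tilde p-\Xi u$. Then
$$\begin{gathered}
r=\Gamma u+H_p\zeta+h,\qquad h=H_v\tilde v+H_R\big((T(\gamma)-I)e^{\psi J}\big),\\
\dot\zeta=-M\zeta+\tilde v-H_p^\top h-\Xi\dot u.
\end{gathered} \tag{24}$$

Consider two solutions in $\mathcal N^+$, the second of which satisfies $|x|\le\varepsilon$. The second may be the zero solution. Let $\vartheta=|\Delta u|=2|\sin(\Delta\psi/2)|$. From (21) and $\tilde v=g\nu/\varepsilon$,
$$\frac{|\Delta x|}{\varepsilon}+|\Delta\tilde v|+|\Delta h|\le K\big(|\Delta\eta|+\varepsilon|\Delta\zeta|+\varepsilon\vartheta\big),\qquad|\Delta\tilde R|\le K(|\Delta x|+\vartheta). \tag{25}$$
The restriction on the second solution is used here to bound $(T(\gamma)-I)\Delta e^{\psi J}$ by $K\varepsilon\vartheta$.

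Since $|r|\le K/\varepsilon$ in $\mathcal N^+$, equations (23)–(25) give
$$|\dot\psi|\le K\varepsilon,\qquad|\dot\vartheta|\le|\Delta\dot\psi|\le K\varepsilon^2\big(|\Delta\eta|+|\Delta\zeta|+\vartheta\big). \tag{26}$$
In particular, $|\Delta\dot u|\le|\Delta\dot\psi|+K\varepsilon\vartheta$. For small $\rho$, which is now fixed, (15), (21) and (24) yield
$$\begin{aligned}
\tfrac d{dt}|\Delta\eta|&\le-\tfrac\varepsilon3|\Delta\eta|+K\varepsilon^2(|\Delta\zeta|+\vartheta),\\
\tfrac d{dt}|\Delta\zeta|_t&\le-\tfrac\lambda2|\Delta\zeta|_t+K_1|\Delta\eta|+K\varepsilon\vartheta.
\end{aligned}$$

Define $\Lambda=\max\{|\Delta\eta|,\ \frac{\lambda}{4K_1}|\Delta\zeta|_t\}$. Where the first entry is the maximum, $\dot\Lambda\le-\varepsilon\Lambda/3+K\varepsilon^2(\Lambda+\vartheta)$. Where the second is, $\dot\Lambda\le-\lambda\Lambda/4+K\varepsilon\vartheta$. Hence there is $K_2$ such that
$$\Lambda\ge K_2\varepsilon\vartheta\quad\Longrightarrow\quad\dot\Lambda\le-\varepsilon\Lambda/4. \tag{27}$$

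Call the pair *locked* when $\Lambda\le K_2\varepsilon\vartheta$. While it is not locked, (26) and (27) give
$$\tfrac d{dt}(\Lambda-K_2\varepsilon\vartheta)\le-\varepsilon\Lambda/4+K\varepsilon^2\Lambda<0.$$
So a locked pair stays locked as long as the conditions of this step hold. A locked pair with $\vartheta=0$ has $\Lambda=0$, and its two solutions then coincide by (25) and uniqueness.

For a single solution, paired with the zero solution, put $S=\Lambda/\varepsilon^2+|u|/\varepsilon$. By (25) and the definitions,
$$\mathcal E+|x|+|f|\le KS,\qquad S\le K\varepsilon^{-3}\mathcal E. \tag{28}$$
While this solution is not locked to zero, $S\le K\Lambda/\varepsilon^2$, and (27) gives
$$S(t)\le KS(t_1)\exp\Big(-\tfrac15\int_{t_1}^t\varepsilon\Big). \tag{29}$$
A solution that remains in $\mathcal N^+$ and never locks to zero therefore satisfies (10).

**Step 6: The heading.** Consider a nonzero solution that remains in $\mathcal N^+$ and is locked to zero. Then $u$ never vanishes. By (25), $|\zeta|+|h|+|x|/\varepsilon\le K\varepsilon|u|$. In particular $|x|\le\varepsilon$, so this solution can serve as the second member of a pair in Step 5. Also $r=\Gamma u+O(\varepsilon|u|)$, so (23) becomes
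$$\dot\psi=\varepsilon^3|\Gamma u|^2+O(\varepsilon^4|u|).$$
Thus $u$ changes by $O(\varepsilon^3|u|)$ on a window of length $\delta$. With the right-hand side evaluated at $t$,
$$\psi(t+\delta)-\psi(t)\ge\mu_1\varepsilon^3|u|^2-K\varepsilon^4|u|.$$

Represent $\psi$ continuously in $(0,2\pi)$. Choose a constant $K_3\ge1$ so large that the right-hand side is at least $\varepsilon^5$ whenever $K_3\varepsilon\le\psi\le2\pi-K_3\varepsilon$. Since $\varepsilon$ is nonincreasing and $\sum_j\varepsilon(t+j\delta)^5=\infty$, a solution in this range later reaches $\psi>2\pi-K_3\varepsilon$.

Now represent $\psi$ in $(-\pi,\pi]$, and put $\varphi=\psi/\varepsilon$. Only two cases remain:

1. $\varphi(t_1)\in[-K_3,\frac34]$ at some time $t_1$ after locking.
2. $\varphi(t)\in(\frac34,K_3)$ at all times after locking.

One estimate handles both. Take two distinct solutions that are locked to zero and to each other, with $|\varphi_i|\le2K_3$ for $i=1,2$. The second may be the zero solution. By (24) and (25),
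$$\begin{aligned}
r_i&=\Gamma_2\psi_i+O(\varepsilon^2), &\Delta r&=\Gamma_2\Delta\psi+O(\varepsilon|\Delta\psi|),\\
d_i&=D_2+O(\varepsilon), &\Delta d&=O(|\Delta\psi|),\\
x_i&=O(\varepsilon^3), &\Delta x&=O(\varepsilon^2|\Delta\psi|).
\end{aligned}$$
The last term of (23) contributes $O(\varepsilon^5|\Delta\psi|)$ to $\Delta\dot\psi$. For the other term,
$$\Delta\kappa=\varepsilon^3(r_1+r_2)^\top\Delta r-\varepsilon^4\big(d_1^\top\Delta r+\Delta d^\top r_2\big).$$
Using (16), we obtain
$$\tfrac d{dt}\log|\Delta\psi|=\varepsilon^4\big[(\varphi_1+\varphi_2-1)q-\dot\beta+O(\varepsilon)\big]. \tag{30}$$

*Case 1.* Apply (30) with the zero solution as the second member. While $\varphi\in[-2K_3,\frac45]$,
$$\tfrac d{dt}\log|\varphi|\le-\varepsilon^4\big(q/5+\dot\beta-K\varepsilon\big).$$
By (17),
$$|\varphi(t)|\le|\varphi(t_1)|\exp\Big(K\varepsilon(t_1)^4-\lambda_*\int_{t_1}^t\varepsilon^4\Big). \tag{31}$$
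For small $\varepsilon_*$ the exponential is less than $16/15$, so $\varphi$ never leaves $[-2K_3,\frac45]$. Since $S\le K|\varphi|$ for a solution locked to zero, (10) follows from (28).

*Case 2.* Suppose two distinct solutions are in this case for all $t\ge t_1$. If they were locked to each other at $t_1$, they would remain so. Since $\varphi_1+\varphi_2-1\ge\frac12$, (17) and (30) would then give $|\Delta\psi|\to\infty$, a contradiction.

Hence $\vartheta<\Lambda/(K_2\varepsilon)$ at time $t_1$. By (25), the state at time $t_1$ of such a solution is a Lipschitz function of $(\eta,\zeta)\in\mathbb R^8$. These states form a set of Hausdorff dimension at most eight.

**Step 7: Conclusion.** By Steps 2, 5 and 6, a solution that violates (10) belongs, at some integer time $t_1$, to the set of Step 4 or to that of Case 2. Pull these countably many sets back to $t_0$ by the flow. Their union has Hausdorff dimension at most eight, and hence measure zero.

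For local stability, suppose $S(t_1)$ is small. Estimate (29) holds until the solution locks to zero. If it does lock, then $|\varphi|\le\frac\pi2S\le\frac34$ at that time, and (31) applies afterwards. As long as the solution is in $\mathcal N^+$, we therefore have
$$S(t)\le KS(t_1)\exp\Big(-\lambda_*\int_{t_1}^t\varepsilon^4\Big).$$
By (28), this bound prevents it from leaving $\mathcal N^+$. This proves (a), and also uniform local exponential stability when $\varepsilon$ is constant.

Finally, for constant $\varepsilon$, choose $T_0$ so that the noise-free flow halves every small error over any interval of length $T_0$. On bounded sets, the vector field is Lipschitz in the error and in $n$, uniformly in time. For small errors and noise, Grönwall's inequality gives
$$\mathcal E(t+T_0)\le\tfrac12\mathcal E(t)+L'\|n\|_\infty,\qquad\sup_{[t,t+T_0]}\mathcal E\le L'\big(\mathcal E(t)+\|n\|_\infty\big),$$
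where $L'$ depends only on $(\bar c,\delta,\mu,g,\varepsilon)$. Iterating proves (11). ∎

### B. Proof of Proposition 2

Multiply each block of (3) by $R$. This gives the time-invariant system $\dot b=w$, $\dot w=gXe_3$, $\dot X=0$, with outputs $Xp_i-b$ while the landmarks $p_i$ are visible. Suppose these outputs vanish on an interval. Non-coplanarity gives $X=0$ and $b=0$, and then $w=0$. The Gramian on each visibility interval is thus positive definite. Periodicity of the schedule gives uniform observability.

(a) Let $T_0$ be the period, and let $t_0$ lie in an outage. Through any given state at time $t_0$ there passes a smooth $T_0$-periodic motion with $\omega(t_0)=a(t_0)=0$. At the times $t_0+jT_0$, all the signals $(\omega,a,C,y)$ vanish. At a limit point of the observer's states at these times, the read-out with zero signals equals the given state. A locally Lipschitz image of a $k$-dimensional manifold therefore covers $\mathbb R^6\times\mathrm{SO}(3)$, so $k\ge9$.

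(b) Suppose such an observer exists. Let $A_0$ and $A_1$ be its linearizations at the true state during outages and during visibility.

Every true motion is a solution, so during an outage the observer's vector field equals that of the plant. Thus $A_0$ is the nilpotent map $(b,w,\theta)\mapsto(w,\,g\theta\times e_3,\,0)$. During visibility, the two fields agree whenever $y$ is the output of the estimated state. Landmark outputs do not depend on velocity. Hence $A_1\iota=A_0\iota\ne0$ for any nonzero pure velocity direction $\iota$. Exponential stability under permanent visibility makes $A_1$ Hurwitz, and so invertible.

Let $P$ be a finite product of matrices $e^{A_0\tau}$ and $e^{A_1\tau}$ with nonnegative times $\tau$. For each $T\ge0$, the matrix $e^{A_0T}P$ is either unipotent or the monodromy matrix of a schedule. Its spectral radius is therefore at most one. The polynomial $T\mapsto\mathrm{tr}(e^{A_0T}P)$ is then bounded on $[0,\infty)$, so it is constant, and $\mathrm{tr}(A_0P)=0$.

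The linear span of these products is a finite-dimensional algebra. It is closed, so it contains $A_0$ and $A_1$. By the Cayley–Hamilton theorem it also contains $A_1^{-1}$. Consequently $\mathrm{tr}\big((A_0A_1^{-1})^j\big)=0$ for all $j\ge1$, and $A_0A_1^{-1}$ is nilpotent. But this matrix fixes the nonzero vector $A_1\iota$, a contradiction. ∎
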